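# MONOTONICITY OF THE PROJECTION RESIDUAL AND THE GEOMETRY OF HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We determine in which geometries the two monotonicity inequalities for the projection residual, used in the analysis of backtracking, remain true. Fix a step ratio $\tau\in(0,1)$ and a Banach space of dimension at least two, at Banach–Mazur distance $d$ from a Hilbert space. Over all Bregman projections with strictly convex differentiable kernels, the least constant in either inequality lies between $(1-\tau)d/2$ and $((1-\tau)d+1+\tau)/2$. When finite, it is attained by a quadratic kernel. For metric projections in smooth strictly convex spaces of dimension at least three, either inequality characterizes Hilbert spaces. If the residual is measured by the Bregman distance, a substitute with exponent $\max\{2,p/(p-1)\}$ holds in $L_p$, $1<p<\infty$. In infinite dimension, no totally convex kernel gives a smaller exponent.*

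**Keywords:** *variational inequality, projection residual, step size adjustment, Bregman projection, metric projection, Banach–Mazur distance.*

## INTRODUCTION

When a projection method chooses its step by backtracking, its analysis has to compare the points produced by different step sizes. In a Hilbert space, two facts serve this purpose. If $x_t=P_C(x-ta)$, then the residual $\|x-x_t\|$ is nondecreasing in $t>0$, and $\|x-x_t\|/t$ is nonincreasing. They go back to Gafni and Bertsekas [2], Calamai and Moré [3], and Toint [4]. Denisov, Semenov, and Chabak [1, Lemma 2] state both for an arbitrary, possibly infeasible, point $x$. They use the second fact to treat non-Lipschitz variational inequalities: if each rejected step is multiplied by $\tau$, the residual of the last rejected step is at most $1/\tau$ times that of the accepted one.

Projection methods have non-Euclidean versions, based on the metric projection of a Banach space, on Alber's generalized projection [5], or on a Bregman projection [6]. Line searches for such methods have been analyzed by other means. Dang and Lan [7] work with a weaker property of the residual, and Li and Cevher [8] prove a substitute for the entropy on the set of density matrices. It is natural to ask whether [1, Lemma 2] itself survives in some non-Euclidean geometry, perhaps with a constant factor or with a well-chosen kernel.

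This paper answers the question. For Bregman projections in dimension at least two, we find the least constant over all kernels (Theorem 1). It is finite only in spaces isomorphic to a Hilbert space, and in $\ell_1^n$ it equals $(1+\tau+(1-\tau)\sqrt n)/2$. For metric projections in smooth strictly convex spaces, either inequality forces the space to be Hilbert in dimension at least three. In infinite dimension, either inequality with any constant forces isomorphism to a Hilbert space (Theorem 2). Planes are exceptional (Theorem 3). Finally, we prove a substitute in $L_p$, $1<p<\infty$, with the residual measured by the Bregman distance. Its exponent is optimal among totally convex kernels when $L_p$ is infinite-dimensional (Theorems 4 and 5).

The closest earlier results that we know characterize Hilbert spaces by nonexpansiveness of metric projections [9] or of the radial projection [10]; the same exceptional planes occur there. The idea of linearizing a nonlinear condition by averaging derivatives comes from Lindenstrauss [11]. A limiting case of our condition on the kernel is the $\delta$-monotonicity studied by Kovalev [12] (see Remark 3).

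## PROBLEM STATEMENT

Throughout, $X$ is a real Banach space with $\dim X\ge2$, and $\langle\cdot,\cdot\rangle$ is the pairing between $X^*$ and $X$. A *kernel* is a continuous, strictly convex, Gateaux differentiable function $h$ on a nonempty open convex set $U\subseteq X$. Its Bregman distance is
$$D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$
We consider two kinds of step of size $t>0$ onto a convex set $C$. The *Bregman step* is
$$x_t=\operatorname*{argmin}_{y\in C}\{t\langle a,y\rangle+D(y,x)\},\qquad x\in U,\quad C\subseteq U,\quad a\in X^*. \tag{1}$$
For $h=\frac12\|\cdot\|^2$, it is the step with the generalized projection. The *metric step*, in a smooth strictly convex space, is
$$x_t=\operatorname*{argmin}_{y\in C}\|x-ta-y\|,\qquad x,a\in X. \tag{2}$$

Fix $\tau\in(0,1)$ and $K\ge1$. We study the inequalities
$$\|x-x_{\tau t}\|\le K\|x-x_t\|, \tag{I}$$
$$\tau\|x-x_t\|\le K\|x-x_{\tau t}\|. \tag{II}$$
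We say that an inequality *holds* for a kind of step if it is true for all $C,x,a,t$ for which both points exist. Thus [1, Lemma 2] says that (I) and (II) hold in a Hilbert space with $K=1$ for every $\tau$.

**Auxiliary Information.** The two steps define a pair of vectors $u=x_{\tau t}-x$, $u'=x_t-x$. With every pair $(u,u')\in X\times X$ we associate
$$v=u-\tau u',\qquad w=u'-u .$$
This is a linear change of coordinates, with inverse
$$(1-\tau)u=v+\tau w,\qquad (1-\tau)u'=v+w. \tag{3}$$
A pair is *forbidden* for (I) if $\|u\|>K\|u'\|$, and for (II) if $\tau\|u'\|>K\|u\|$. In each case the forbidden pairs form an open cone, and they have $w\ne0$.

Let $Q$ be an inner product on $X$ whose norm $|\cdot|$ is equivalent to $\|\cdot\|$, and let $|\cdot|_*$ be the dual norm. Put
$$d(Q)=\sup|\xi|_*|z|,\qquad k(Q)=\tfrac12\sup\{(1+\tau)\langle\xi,z\rangle+(1-\tau)|\xi|_*|z|\},$$
where both suprema are over $\|z\|\le1$, $\|\xi\|_*\le1$. Let $d(X)$ and $\kappa_\tau(X)$ be the infima of $d(Q)$ and $k(Q)$ over all such $Q$, with $\inf\varnothing=\infty$.

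The number $d(Q)$ is the product of the best constants of equivalence of the two norms. Hence $d(X)$ is the Banach–Mazur distance from $X$ to a Hilbert space. Since the sign of $\xi$ is free and $|\langle\xi,z\rangle|\le1$,
$$\frac{1-\tau}{2}\,d(Q)\le k(Q)\le\frac{1-\tau}{2}\,d(Q)+\frac{1+\tau}{2}. \tag{4}$$

**LEMMA 1.** For either of the inequalities (I), (II), the following are equivalent:

(a) $k(Q)\le K$;

(b) $Q(v,w)\le0$ for every forbidden pair;

(c) $Q(v,w)<0$ for every forbidden pair.

**Proof.** We have the identity
$$Q(v,w)=\Big(\frac{1-\tau}{2}\Big)^2|u'|^2-\Big|u-\frac{1+\tau}{2}u'\Big|^2 .$$
If $u'=0\ne u$, this is negative. For fixed $u'\ne0$, the condition $Q(v,w)\ge0$ describes a closed $|\cdot|$-ball of vectors $u$, and $Q(v,w)>0$ describes its interior. Over either set, the supremum of $\langle\xi,u\rangle$ is
$$\tfrac12\big((1+\tau)\langle\xi,u'\rangle+(1-\tau)|\xi|_*|u'|\big).$$
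Therefore the supremum of $\|u\|/\|u'\|$ equals $k(Q)$ under either condition. This proves the lemma for (I).

The substitution $(u,u')\mapsto(\tau u',u)$ carries the pairs forbidden for (II) onto those forbidden for (I). It replaces $(v,w)$ by $(\tau w,v)$, so it preserves the sign of $Q(v,w)$. ■

**LEMMA 2.** (a) If $\kappa_\tau(F)\le K$ for every finite-dimensional subspace $F\subseteq X$, then $X$ has an equivalent inner product with $k(Q)\le K$.

(b) If $k(Q)\le1$, then $\|\cdot\|$ is a multiple of $|\cdot|$.

**Proof.** (a) We use the compactness argument of [13]. For each $F$ and $n\in\mathbb N$, choose an inner product $Q_{F,n}$ on $F$ with $k(Q_{F,n})\le K+1/n$. By (4), we can scale it so that
$$c\|u\|^2\le Q_{F,n}(u,u)\le\|u\|^2\quad(u\in F),$$
with $c>0$ independent of $F$ and $n$. Extend it by zero outside $F\times F$.

By Tychonoff's theorem, the net $(Q_{F,n})$ has a pointwise convergent subnet. The limit $Q$ is an inner product on $X$ satisfying the same bounds. A pair forbidden with constant $K$ lies in $F\times F$ and is forbidden with constant $K+1/n$ for all large $F$ and $n$. So $Q$ has property (b) of Lemma 1.

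(b) Let $\|z\|=\|\xi\|_*=\langle\xi,z\rangle=1$. The condition $k(Q)\le1$ gives $|\xi|_*|z|\le1$. This is the equality case of the Cauchy–Schwarz inequality, so $\xi=Q(z,\cdot)/|z|^2$. Consequently,
$$\|y\|\ge\|z\|\,Q(z,y)/|z|^2\qquad\text{for all } y \text{ and all } z\ne0.$$
If $|y|=|z|=1$ and the angle between them is $\varphi$, this reads $\|y\|\ge\|z\|\cos\varphi$. Dividing the arc from $z$ to $y$ into $n$ equal parts, we obtain $\|y\|\ge\|z\|\cos^n(\varphi/n)$ for large $n$. Hence $\|y\|\ge\|z\|$, and equality follows by symmetry. ■

The next lemma replaces the Hessian, which our functions need not have.

**LEMMA 3.** Let $f$ be convex and differentiable on an open convex subset $W$ of a finite-dimensional space $E$. Let $\eta\in C_c^\infty(W)$ be nonnegative and not identically zero. Then the symmetric bilinear form $Q_\eta(y,z)=\int f\,\partial_y\partial_z\eta$ satisfies
$$Q_\eta(y,z)=\lim_{r\downarrow0}\frac1r\int\eta(x)\langle\nabla f(x+ry)-\nabla f(x),z\rangle\,dx. \tag{5}$$
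If $y\neq0$ and $f$ is strictly convex on the intersection of $W$ with each line parallel to $y$, then $Q_\eta(y,y)>0$.

**Proof.** The function $f$ is continuously differentiable. After a change of variable, the expression under the limit is
$$\int r^{-1}\big(\eta(x-ry)-\eta(x)\big)\,\partial_zf(x)\,dx .$$
It tends to $-\int\partial_y\eta\,\partial_zf=Q_\eta(y,z)$.

On a line parallel to $y$ we have $-\int\eta'f'=\int\eta\,d(f')$. This is positive unless $\eta$ vanishes on the line, because $f'$ is strictly increasing. The last assertion follows from Fubini's theorem. ■

## BREGMAN PROJECTIONS

We begin by describing the pairs that step (1) can produce. The description is linear in the kernel, which is what makes averaging possible. Write $g_x(u)=\nabla h(x+u)-\nabla h(x)$.

**LEMMA 4.** Every pair produced by step (1) from the point $x$ satisfies
$$\langle g_x(u)-\tau g_x(u'),w\rangle\ge0. \tag{6}$$
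Conversely, let $u,u'$ be linearly independent, let $x,\,x+u,\,x+u'\in U$, and let (6) hold. Then the pair is produced from $x$ with $t=1$, the triangle $C=\operatorname{conv}\{x,x+u,x+u'\}$, and some $a\in X^*$.

**Proof.** Testing the optimality condition for each of the points $x_{\tau t}$, $x_t$ at the other one gives
$$\langle\tau ta+g_x(u),w\rangle\ge0,\qquad\langle ta+g_x(u'),w\rangle\le0. \tag{7}$$
Subtracting $\tau$ times the second inequality from the first yields (6).

For the converse, $u$ and $w$ are linearly independent, so $\langle a,u\rangle$ and $\langle a,w\rangle$ can be prescribed separately. Put $\langle a,w\rangle=-\langle g_x(u'),w\rangle$. By (6), both inequalities (7) hold with $t=1$. The optimality conditions at the remaining vertex $x$ are
$$\langle\tau a+g_x(u),u\rangle\le0,\qquad\langle a+g_x(u'),u+w\rangle\le0 .$$
They hold when $\langle a,u\rangle$ is sufficiently negative. ■

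We can now state the main result.

**THEOREM 1.** Let $\dim X\ge2$, $\tau\in(0,1)$, and $K\ge1$. For Bregman steps, the following are equivalent:

(a) inequality (I) holds for some kernel;

(b) inequality (II) holds for some kernel;

(c) $\kappa_\tau(X)\le K$;

(d) both inequalities hold for $h(x)=\frac12Q(x,x)$, where $Q$ is some equivalent inner product on $X$.

Thus the least constant over all kernels, in either inequality, is $\kappa_\tau(X)$, and
$$\frac{1-\tau}{2}\,d(X)\le\kappa_\tau(X)\le\frac{1-\tau}{2}\,d(X)+\frac{1+\tau}{2}. \tag{8}$$
A kernel satisfies (I) or (II) with $K=1$ if and only if $X$ is a Hilbert space and $h$ is the sum of a positive multiple of $\|\cdot\|^2$ and an affine function.

**Proof.** Suppose that (I) or (II) holds for a kernel $h$. Fix $x_0\in U$ and a subspace $F$ with $2\le\dim F<\infty$. Apply Lemma 3 to the restriction of $h$ to $U\cap(x_0+F)$, with any admissible $\eta$. This gives an inner product $Q_\eta$ on $F$.

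Let $(u,u')\in F\times F$ be a forbidden pair of linearly independent vectors. For small $r>0$ and all $x\in\operatorname{supp}\eta$, the points $x+ru$ and $x+ru'$ lie in $U$. The pair $(ru,ru')$ is also forbidden, so it cannot be produced from $x$. By Lemma 4,
$$\langle g_x(ru)-\tau g_x(ru'),w\rangle<0 .$$
Multiply by $\eta(x)/r$, integrate, and let $r\downarrow0$. By (5),
$$Q_\eta(v,w)=Q_\eta(u,w)-\tau Q_\eta(u',w)\le0 .$$
Linearly independent pairs are dense in the open cone of forbidden pairs, so this inequality holds on the whole cone in $F\times F$. Lemma 1 gives
$$k(Q_\eta)\le K. \tag{9}$$
By Lemma 2(a), each of (a) and (b) implies (c).

If (c) holds, then restricting inner products and using Lemma 1 shows that $\kappa_\tau(F)\le K$ for all $F$. Lemma 2(a) provides $Q$ with $k(Q)\le K$. For $h(x)=\frac12Q(x,x)$, condition (6) reads $Q(v,w)\ge0$. By Lemma 1(c), no forbidden pair is produced. This proves (d), which implies (a) and (b). The bounds (8) follow from (4).

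Now let $K=1$. By (9) and Lemma 2(b), every form $Q_\eta(u,u)$ is a multiple of $\|u\|^2$. Hence the parallelogram law holds in $X$. In orthonormal coordinates on $F$, we obtain
$$\partial_i\partial_jh=0,\qquad\partial_i^2h=\partial_j^2h\qquad(i\ne j)$$
in the sense of distributions. Then $\partial_i^3h=\partial_j(\partial_i\partial_jh)=0$, and the mixed third derivatives vanish too.

Therefore $h-c_F\|\cdot\|^2$ is affine on $U\cap(x_0+F)$ for some $c_F>0$. Any two subspaces $F$ lie in a third, so $c_F$ does not depend on $F$, and $h$ has the stated form. The converse is [1, Lemma 2]. ■

**COROLLARY 1.** In an infinite-dimensional space $L_p$ with $p\neq2$, neither inequality holds for any kernel or any constant. In $\ell_1^n$, $n\ge2$, the least constant is
$$\kappa_\tau(\ell_1^n)=\frac{1+\tau+(1-\tau)\sqrt n}{2},$$
and the Euclidean kernel attains it.

**Proof.** The first assertion follows from (8), since these spaces are not isomorphic to a Hilbert space.

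By Lemma 1(b), the set $\{Q:k(Q)\le K\}$ is convex and invariant under linear isometries. Averaging over the signed permutations of coordinates, we see that the standard inner product minimizes $k$ on $\ell_1^n$. For this product $d(Q)=\sqrt n$, and the upper bound in (4) is attained at $z=(1,0,\dots,0)$, $\xi=(1,\dots,1)$. ■

**Remark 1.** The lower bound in Theorem 1 uses only triangles with vertex $x$. It therefore remains true if the inequalities are required only for feasible points $x\in C$.

**Remark 2.** Standard kernels fail already in finite dimension. Let $X=\mathbb R^n$, $n\ge2$, with any norm. By (4) and (9), either inequality keeps $\partial_1^2h/\partial_2^2h$ bounded away from $0$ and $\infty$ on each open set where $h$ is $C^2$ and these derivatives are positive, with bounds depending only on $K$, $\tau$, and the norm. Consider the points $(1,\varepsilon,\dots,\varepsilon)$ with $\varepsilon\downarrow0$. They show that no finite constant exists for the entropy $\sum x_i\ln x_i$ on the positive orthant, or for $\frac12\|\cdot\|_p^2$ with $1<p<\infty$, $p\ne2$.

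**Remark 3.** Let $U=X$. By Lemma 4, inequality (I) holds for all $\tau$ exactly when $\langle g_x(u),u'-u\rangle\le0$ whenever $K\|u'\|<\|u\|$. Equivalently,
$$\langle g_x(u),u\rangle\ge K^{-1}\|g_x(u)\|_*\|u\| .$$
This is $\delta$-monotonicity of $\nabla h$ with $\delta=1/K$, a notion studied for Hilbert spaces in [12].

## METRIC PROJECTIONS

In this section $X$ is smooth and strictly convex. For $z\ne0$, let $j(z)$ be the derivative of the norm at $z$, so that $\|j(z)\|_*=1$ and $\langle j(z),z\rangle=\|z\|$. Put $j(0)=0$. A point $y\in C$ is nearest to $b$ if and only if $\langle j(b-y),c-y\rangle\le0$ for all $c\in C$.

**LEMMA 5.** A pair with $w\ne0$ is produced by step (2) if and only if there is $z\in X$ such that
$$\langle j(z),w\rangle\le0\le\langle j(z+v),w\rangle. \tag{10}$$

**Proof.** We may take $x=0$. Put $z=-\tau ta-u$, so that $z+v=\tau(-ta-u')$. Then (10) consists of the optimality conditions for $u$ and $u'$, each tested at the other point. For $C=[u,u']$ these conditions are also sufficient, and $a$ can be recovered from $z$. ■

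Condition (10) is not linear in the norm. It becomes linear up to a negligible error after a small correction of $w$.

**THEOREM 2.** Let $X$ be smooth and strictly convex, and let (I) or (II) hold for metric steps with some $\tau\in(0,1)$ and $K\geq 1$. Then $\kappa_\tau(F)\le K$ for every finite-dimensional subspace $F\ne X$. In particular:

(a) if $\dim X\ge3$ and $K=1$, then $X$ is a Hilbert space;

(b) if $\dim X=\infty$, then $X$ is isomorphic to a Hilbert space, and $d(X)\le2K/(1-\tau)$.

**Proof.** Take a vector outside $F$, subtract its nearest point in $F$, and normalize. This gives a unit vector $z_0$ such that $j(z_0)$ vanishes on $F$. Put $E=F\oplus\mathbb Rz_0$ and fix $K'>K$.

Let $S$ be the closure of the set of pairs in $F\times F$ that are forbidden with constant $K'$ and satisfy $\|u\|+\|u'\|=1$. We describe pairs by their coordinates $(v,w)$. The set $S$ is compact and lies in the open cone of pairs forbidden with constant $K$. Hence there is $\varepsilon>0$ such that $(v,\tilde w)$ is forbidden with constant $K$ whenever $(v,w)\in S$ and $\|\tilde w-w\|\le\varepsilon$.

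The norm is continuously differentiable on $E\setminus\{0\}$. So there is an open ball $W\subset E$ around $z_0$, disjoint from $F$, such that
$$\|z\|\ge\tfrac12,\qquad|\langle j(z),w\rangle|\le\varepsilon\qquad\text{for all } z\in W,\ (v,w)\in S .$$

Fix $(v,w)\in S$, $z\in W$, and $r>0$. Put
$$\tilde w=w-\langle j(z),w\rangle\frac{z}{\|z\|},\qquad\Delta=j(z+rv)-j(z).$$
Then $\langle j(z),\tilde w\rangle=0$, and the pair with coordinates $(rv,r\tilde w)$ is forbidden. Lemma 5 gives $\langle j(z+rv),\tilde w\rangle<0$, that is, $\langle\Delta,\tilde w\rangle<0$. Therefore
$$\langle\Delta,w\rangle\le2\varepsilon|\langle\Delta,z\rangle| .$$
By the definition of $j$, we have $\langle\Delta,z\rangle\le0\le\langle\Delta,z+rv\rangle$. Thus $|\langle\Delta,z\rangle|\le r\langle\Delta,v\rangle$, and
$$\langle\Delta,w\rangle\le2\varepsilon r\langle\Delta,v\rangle. \tag{11}$$

Apply Lemma 3 to the norm on $W$. Multiply (11) by $\eta(z)/r$, integrate, and let $r\downarrow0$. The left side tends to $Q_\eta(v,w)$. The right side tends to zero, since $r^{-1}\int\eta\langle\Delta,v\rangle$ has the finite limit $Q_\eta(v,v)$. So $Q_\eta(v,w)\le0$ on $S$.

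A line that meets $W$ and is parallel to a vector of $F$ does not contain the origin, so the norm is strictly convex on it. Hence $Q_\eta$ is an inner product on $F$. By Lemma 1, $\kappa_\tau(F)\le K'$. Letting $K'\downarrow K$ proves the first assertion.

In case (a), Lemma 2 shows that every two-dimensional subspace is Euclidean, so the parallelogram law holds. In case (b), apply Lemma 2(a) and (4). ■

It remains to consider planes. Recall that $e$ is *Birkhoff orthogonal* to $w$ if $\|e\|\le\|e+\beta w\|$ for all real $\beta$. A plane in which this relation is symmetric is called a Radon plane; it need not be Euclidean [14].

**THEOREM 3.** Let $X$ be a smooth strictly convex plane and $\tau\in(0,1)$. For metric steps, (I) always holds with $K=1$. Inequality (II) holds with $K=1$ if and only if $X$ is a Radon plane.

**Proof.** Let $w\ne0$, and let $e\ne0$ be Birkhoff orthogonal to $w$. For each $\alpha$, the convex function $\beta\mapsto\|\alpha e+\beta w\|$ has its only minimum at $0$. Hence $\langle j(\alpha e+\beta w),w\rangle$ has the sign of $\beta$.

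By Lemma 5, the pairs that are produced are exactly those with $v=\alpha e+\beta w$ and $\beta\ge0$ (for sufficiency, take $z=0$). By (3),
$$(1-\tau)u=\alpha e+(\beta+\tau)w,\qquad(1-\tau)u'=\alpha e+(\beta+1)w .$$
This proves (I).

Put $\phi(\alpha)=\|w+\alpha e\|$. Inequality (II) with $K=1$ becomes
$$\tau(\beta+1)\,\phi\Big(\frac{\alpha}{\beta+1}\Big)\le(\beta+\tau)\,\phi\Big(\frac{\alpha}{\beta+\tau}\Big). \tag{12}$$
For $\beta=0$, it says that $\phi(\tau\alpha)\le\phi(\alpha)$ for all $\alpha$. Iterating gives $\phi(0)\le\phi(\alpha)$, so $w$ is Birkhoff orthogonal to $e$.

Conversely, if the convex function $\phi$ is minimal at $0$, then (12) follows from $\tau(\beta+1)\le\beta+\tau\le\beta+1$. ■

## VARIANT OF THE INEQUALITIES FOR THE BREGMAN RESIDUAL

We return to step (1) and measure the residual by $f_t=D(x_t,x)$. Comparing the objective values at $x_s$ and $x_t$ gives
$$\frac{f_t-f_s}{t}\le\langle a,x_s-x_t\rangle\le\frac{f_t-f_s}{s}. \tag{13}$$
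This yields the familiar fact that $f_s\le f_t$ for $s\le t$, for every kernel. So only the analog of (II) is in question.

Call $\gamma>1$ an *admissible exponent* for $h$ if there is $K$ such that
$$D(x_t,x)\le K(t/s)^\gamma D(x_s,x),\qquad0<s\le t, \tag{14}$$
for all $C,x,a$ for which the points exist. In a Hilbert space with $h=\frac12\|\cdot\|^2$, the exponent $2$ is admissible.

**THEOREM 4.** Let $X=L_p(\mu)$, $1<p<\infty$, and $h=\frac1p\|\cdot\|^p$. Then $\gamma=\max\{2,p/(p-1)\}$ is admissible, with $K$ depending only on $p$.

**Proof.** For real $b$ and $c\ne0$, consider the ratio
$$\frac{|b+c|^p/p-|b|^p/p-c\,|b|^{p-1}\operatorname{sgn}b}{(|b|+|c|)^{p-2}c^2}.$$
It is continuous, positive, and homogeneous of degree zero, and it tends to $(p-1)/2$ as $c/b\to0$. Thus it lies between two positive constants. Up to factors depending only on $p$, we therefore have
$$D(x+u,x)\asymp\int(|x|+|u|)^{p-2}u^2\,d\mu. \tag{15}$$

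Put $m=\min\{p,2\}$, so that $\gamma=m/(m-1)$. For $b\ge0$ and $c>0$, the function $\psi(c)=(b+c)^{p-2}c^2$ satisfies
$$m\le c\,\psi'(c)/\psi(c)\le\max\{p,2\}.$$
Hence $\psi$ is increasing, $\psi(2c)\le2^{\max\{p,2\}}\psi(c)$, and $\psi(\theta c)\le\theta^m\psi(c)$ for $\theta\in(0,1]$.

Let $y_\theta=(1-\theta)x_s+\theta x_t\in C$. Pointwise, $|y_\theta-x|\le2\max\{|x_s-x|,\theta|x_t-x|\}$. By (15), there is $M=M(p)\ge1$ such that
$$D(y_\theta,x)\le M(f_s+\theta^mf_t).$$
On the other hand, the minimality of $x_s$ and (13) give
$$D(y_\theta,x)\ge f_s+\theta s\langle a,x_s-x_t\rangle\ge f_s+\theta\frac st(f_t-f_s)\ge\theta\frac st f_t .$$
Choose $\theta$ so that $\theta^{m-1}=s/(2Mt)$. The two estimates give $\theta sf_t/(2t)\le Mf_s$, which is $f_t\le(2Mt/s)^\gamma f_s$. ■

**Remark 4.** In the convergence proof of [1], the residual lemma serves to show that if the residuals of the accepted steps tend to zero, then so do those of the last rejected steps. By (15) and Hölder's inequality, $D(x+u,x)\to0$ is equivalent to $\|u\|\to0$ when $x$ stays bounded. So Theorem 4 provides this implication in every $L_p$, $1<p<\infty$, although (II) fails there for $p\neq2$ in infinite dimension.

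To show that the exponent is optimal, we must exclude kernels whose Bregman distance does not control the norm. For example, $\|Tx\|^2$ has exponent $2$ whenever $T$ is a bounded injective operator into a Hilbert space. Following [15], call $h$ *totally convex at* $x_0$ if
$$\inf_{\|u\|=\rho}D(x_0+u,x_0)>0\qquad\text{for all small }\rho>0 .$$
The kernel of Theorem 4 is totally convex at $0$.

**THEOREM 5.** Let $\gamma$ be an admissible exponent for a kernel $h$ on $X$. Then $\gamma\ge2$. Moreover:

(a) if $X$ is an infinite-dimensional space $L_p$, $1<p<\infty$, and $h$ is totally convex at some point, then $\gamma\ge p/(p-1)$;

(b) if $\gamma=2$ and $D(y,x)\ge c\|y-x\|^2$ on $U\times U$ for some $c>0$, then $X$ is isomorphic to a Hilbert space.

**Proof.** Put $m=\gamma/(\gamma-1)$. Let $C=[x,x+u]\subset U$ with $u\neq0$, let $\langle a,u\rangle=-1$, and put $\phi(r)=D(x+ru,x)$. For $r\in(0,1]$, the step of size $t=\phi'(r)$ gives $x_t=x+ru$. Hence (14) implies that $\chi=\phi^{1/m}$ satisfies
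$$\chi'(r_1)\le K^{1/\gamma}\chi'(r_2),\qquad0<r_1\le r_2\le1 .$$
For $\theta\le\frac12$, the mean value theorem on $[0,\theta]$ and on $[\frac12,1]$ gives $\chi(\theta)\le2K^{1/\gamma}\theta\chi(1)$. Since $K\ge1$, this is also true for $\frac12<\theta\le1$. Thus
$$D(x+\theta u,x)\le(2K^{1/\gamma})^m\theta^mD(x+u,x),\qquad0<\theta\le1 .$$

Fix $x_0\in U$; in case (a), take a point of total convexity. For small $\rho>0$, the function $h$ is Lipschitz on the ball of radius $3\rho$ around $x_0$. So $D(x+u,x)$ is bounded for $\|x-x_0\|\le\rho$ and $\|u\|=\rho$. Consequently, for some $M$,
$$D(x+y,x)\le M\|y\|^m\qquad\text{whenever }\|x-x_0\|\le\rho,\ \|y\|\le\rho. \tag{16}$$

Let $F$ be a finite-dimensional subspace. Apply Lemma 3 on $x_0+F$, with $\int\eta=1$ and $\eta$ supported within distance $\rho/2$ of $x_0$. We use the identity
$$r\langle g_x(ry),y\rangle=D(x+ry,x)+D(x,x+ry).$$
If $m>2$, then (5) and (16) give $Q_\eta(y,y)=0$, contrary to Lemma 3. Hence $\gamma\ge2$.

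In case (b), the same identity gives $2c\|y\|^2\le Q_\eta(y,y)\le2M\|y\|^2$ on $F$. Thus $\kappa_\tau(F)$ is bounded independently of $F$, and Lemma 2(a) applies. (This last step is a known consequence of simultaneous quadratic smoothness and convexity; cf. [16].)

In case (a), we use the standard argument by which smoothness implies Rademacher type. Take disjointly supported unit vectors $e_1,\dots,e_n\in L_p$ and independent symmetric signs $\epsilon_1,\dots,\epsilon_n$. Put
$$z_i=x_0+\rho n^{-1/p}\sum_{l\le i}\epsilon_le_l,\qquad z_0=x_0 .$$
Then $\|z_i-x_0\|\le\rho$, with equality for $i=n$. The linear terms in the Bregman distances have mean zero. By (16),
$$\mathbb E\,D(z_n,x_0)=\mathbb E\,h(z_n)-h(x_0)=\sum_{i=1}^n\mathbb E\,D(z_i,z_{i-1})\le M\rho^mn^{1-m/p}.$$
By total convexity, the left side has a positive lower bound independent of $n$. Therefore $m\le p$, that is, $\gamma\ge p/(p-1)$. ■

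## CONCLUSIONS

The residual inequalities of [1, Lemma 2] are a property of Hilbert geometry. For Bregman steps in dimension at least two, the least constant over all kernels equals $(1-\tau)/2$ times the Banach–Mazur distance to a Hilbert space, up to an additive term smaller than one. For metric steps in smooth strictly convex spaces, either inequality with constant one singles out Hilbert spaces from dimension three onward.

These results concern the inequalities themselves and do not say that non-Euclidean extragradient methods diverge. In $L_p$, $1<p<\infty$, the comparison of accepted and rejected steps can be made with the Bregman residual. In infinite dimension, the least exponent among totally convex kernels is $\max\{2,p/(p-1)\}$, so the Hilbert exponent is available exactly for $p\ge2$. We have not determined the least exponent in a general Banach space.
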